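# The price of sharp oracle inequalities in high-dimensional sparse classification

Claude

*Autonomous unpublished manuscript*

## Abstract

Exponential weighting with the hinge loss yields a sparse classifier whose risk is at most a multiple of the Bayes risk $R^*$ plus a remainder of order $s\log d/n$. Whether the multiple can be one was left open. We determine what each leading constant costs a computationally feasible method when the features are standard Gaussian, the Bayes classifier is linear and $s$-sparse, and the noise is otherwise arbitrary. The answer is governed by universal constants $\delta_1\ge\delta_2\ge\dots$, with $\delta_1\approx0.3$ and $\delta_k=e^{-k+o(k)}$. For $\delta>\delta_k$, a polynomial-time estimator has risk at most $(1+\delta)R^*+O(s^k\log(nd)/n)$. For $\delta<\delta_k$, every statistical query algorithm with polynomially many queries needs a remainder of order $s^{k+1}/n$. Under the usual margin condition with constant $C$, leading constant one is attainable in polynomial time. The exponent of $s$ is then $(1+o(1))\log C$, which is optimal for statistical query algorithms.

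## 1 Introduction

When the number $d$ of features exceeds the sample size $n$, learning a linear classifier requires a structural assumption such as sparsity. Suppose that the Bayes classifier is linear, with $s^*$ nonzero coefficients and risk $R^*$. For every $\delta>0$, minimizing the number of training errors over sparse vectors gives risk at most $(1+\delta)R^*$ plus a remainder of order $s^*/n$, up to logarithms. Under a margin condition one may take $\delta=0$, and the oracle inequality is then called sharp [3, 14]. These guarantees rest on a search over all supports.

Feasible methods usually replace the zero-one loss by a convex one. The logistic Slope has sharp guarantees when the logistic model is correct [1]. Without a model for the noise, Mai [12] combines the hinge loss with exponential weights and a heavy-tailed prior, and computes the result by Langevin Monte Carlo. His bound under the margin condition has the optimal remainder but a leading constant larger than one, and he leaves sharpness as an open problem. The follow-up [13] bounds the excess risk through a calibration inequality, a step that requires a linear score to minimize the surrogate risk among all functions. Since the hinge loss was introduced for computational reasons, the underlying question is whether any feasible method can be sharp.

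We answer this question for Gaussian features. As the leading constant $1+\delta$ decreases, the remainder passes through integer powers of $s^*$, changing at universal thresholds $\delta_k$. We give a polynomial-time estimator above each threshold and a matching statistical query lower bound below it. The minimax remainder is available down to a leading constant of about $1.3$. Under the margin condition of [12], with constant $C$, the same estimator is sharp, with remainder $(s^*)^{(1+o(1))\log C}/n$ up to a logarithm. The lower bound has the same exponent.

Earlier efficient sparse methods either assume a pointwise noise condition of Massart or Tsybakov type [17, 18], or tolerate arbitrary noise with a large unspecified leading constant [2, 16]. Daniely [5] attains leading constant $1+\delta$ on the sphere at a cost $d^{\mathrm{poly}(1/\delta)}$, without sparsity. The closest work is by Diakonikolas, Kane, Kontonis, Tzamos and Zarifis [7]. In our noise model, without sparsity, they show that additive error $\varepsilon$ has statistical query complexity $d^{\Theta(\log(1/\varepsilon))}$. We borrow their use of Hermite tensors on bands, of sign-matching polynomials, and of duality to build hard distributions. Hiding a sparse direction by moment matching goes back to [8]. That the first nonzero conditional Hermite moment determines a computational exponent is familiar from single-index models [4, 6]. The new results here are the exact thresholds, the rate $1/n$ with matching powers of the sparsity, and the sharp inequality under a margin condition that is not pointwise.

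Section 2 presents the problem and the method. Section 3 states the theoretical results, and Section 4 discusses them. All proofs are in Appendix A.

## 2 Problem and method

### 2.1 Problem statement

We observe $n$ independent copies of $(x,Y)\in\mathbb R^d\times\{-1,1\}$, where $d\ge2$. The risk of a classifier $\eta$ is $R(\eta)=\mathbb P(Y\ne\eta(x))$. We write $R(\beta)$ when $\eta(x)=\mathrm{sign}(\beta^\top x)$.

Let $\mathcal P(s,d)$ be the set of distributions for which $x\sim\mathcal N(0,I_d)$ and there is a unit vector $\beta^*$ with
$$\|\beta^*\|_0\le s,\qquad \mathbb E[Y\mid x]\;\beta^{*\top}x\ge0\quad\text{a.s.}$$
Thus $\beta^*$ is a Bayes classifier. Put $R^*=R(\beta^*)$ and $\mathcal E(\beta)=R(\beta)-R^*$. Let $D(\beta)$ be the probability that $\beta$ and $\beta^*$ predict different labels, which is their angle divided by $\pi$. For unit $\beta$,
$$\frac{\|\beta-\beta^*\|_2}{\pi}\le D(\beta)\le\frac{\|\beta-\beta^*\|_2}{2},\qquad \mathcal E(\beta)\le D(\beta)\le\mathcal E(\beta)+2R^*.\tag{1}$$

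Our lower bounds use the statistical query (SQ) model of [9]. An *SQ algorithm with sample size $n$* adaptively submits functions $f(x,Y)\in[0,1]$. For each one, an oracle returns $p=\mathbb Ef$ up to an arbitrary error of size at most
$$\max\big\{1/n,\ \sqrt{p(1-p)/n}\big\}.$$
The algorithm may be randomized and may output any classifier. The model includes gradient methods whose guarantees depend only on the accuracy of the averages they compute.

### 2.2 Silent models

Let $\varphi$ and $\bar\Phi$ be the standard normal density and tail function. Let $H_j$ be the monic Hermite polynomials, so that $\int H_j^2\varphi=j!$.

**Definition 1.** A *planar model* with angle $\theta\in(0,\pi/2]$ is a law of $(U,Z,Y)$ with $(U,Z)\sim\mathcal N(0,I_2)$ for which $\mathrm{sign}(U\cos\theta+Z\sin\theta)$ is a Bayes classifier. It is *$k$-silent* if
$$\mathbb E[YH_j(Z)\mid U]=0\quad\text{a.s., for }j=1,\dots,k.$$
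Let $\mathcal E_0=\mathbb P(YU<0)-R^*$ be the excess risk of the classifier that ignores $Z$. Define
$$\delta_k=\sup\frac{\mathcal E_0}{R^*},\qquad \kappa_k=\sup\frac{\mathcal E_0}{\theta/\pi},$$
where the suprema run over all $k$-silent planar models.

A noiseless planar model is not $1$-silent, so $R^*>0$ in this definition. Both sequences are nonincreasing.

### 2.3 The proposed method

The method looks for directions in which a candidate classifier is not silent. For a unit vector $w$, put $P_w=I-ww^\top$. Define the Hermite tensor
$$\mathbf H^w_j(x)=\mathbb E_{x'}\big[(P_w(x+\mathrm ix'))^{\otimes j}\big],\qquad x'\sim\mathcal N(0,I_d).$$
It is independent of $w^\top x$. For unit $v\perp w$ and any tensor $A$, it has the standard properties
$$\langle\mathbf H_j^w(x),v^{\otimes j}\rangle=H_j(v^\top x),\qquad \mathbb E\langle\mathbf H^w_j(x),A\rangle^2\le j!\,\|A\|_F^2.\tag{2}$$
Let $I_b$ denote the interval with endpoints $0$ and $b$.

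To *select* from a finite list, we estimate all differences $R(w)-R(w')$ and choose the $w$ whose largest estimated difference is smallest.

Fix a degree $k$ and a guess $s$ of the sparsity. The constants $\gamma,\mu,a,h,G$ and the way expectations are estimated are specified in Appendix A.1. Start from $w_0=e_1$. Stage $l=0,1,\dots$ works at radius $r=r_l=2^{1-l}$, as follows.

1. Grow $G$ generations of candidates from $\pm w_l$. The children of a candidate $w$ are produced by steps 2 and 3, with $m=s+\|w\|_0$.
2. For each $j\le k$ and each integer multiple $b$ of $\mu r$ with $|b|\le r/\gamma$, estimate the tensor
$$M=\frac{\gamma}{r\sqrt{k!}}\,\mathbb E\big[Y\,\mathbb 1\{w^\top x\in I_b\}\,\mathbf H_j^w(x)\big].\tag{3}$$
Soft-threshold the entries of the estimate at $am^{-j/2}$, and unfold the result into a $d\times d^{j-1}$ matrix.
3. Take each of its (at most) $\lfloor a^{-2}\rfloor$ leading left singular vectors. Delete the entries of absolute value below $a/(2\sqrt m)$, and call the result $\xi$. The normalized vectors $w\pm hrP_w\xi$ are children of $w$.
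4. Form the nearest $s$-sparse unit vector to each candidate of this stage. Select $w_{l+1}$ among these vectors.

We run the stages for every $s\in\{1,\dots,d\}$. The estimator $\hat\beta$ is selected from all the candidates and all the vectors $w_l$. It does not use the true sparsity $s^*$.

## 3 Theoretical results

### 3.1 Bounds on prediction risk

**Theorem 1.** *Let $k\ge1$ and $\delta>\delta_k$. There is a constant $c$, depending only on $k$ and $\delta$, with the following property. For $\epsilon\in(0,1)$, the estimator $\hat\beta$ is computable in time polynomial in $n$ and $d$. Under every distribution in $\mathcal P(s^*,d)$, with probability at least $1-\epsilon$,*
$$R(\hat\beta)\le(1+\delta)R^*+c\,\frac{(s^*)^k\log(nd/\epsilon)}{n}.$$
*The method can also be run as an SQ algorithm with $\mathrm{poly}(d,\log n)$ queries. The bound then holds surely and without the logarithm.*

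**Theorem 2.** *Let $k,B\ge1$ and $0\le\delta<\delta_k$. There are $c>0$ and $d_0$, depending only on $k,\delta,B$, such that the following holds whenever $d\ge d_0$, $2\le s\le d^{1/3}$ and $n\le cs^{k+1}$. For every SQ algorithm with sample size $n$ and at most $d^B$ queries, there are a distribution in $\mathcal P(s,d)$ and an oracle under which its output satisfies*
$$R(\hat\eta)\ge(1+\delta)R^*+c$$
*with probability at least $3/4$.*

Taking $d=s^3$ and letting $s$ grow gives the exact exponent.

**Corollary 3.** *Let $k\ge2$ and $\delta_k<\delta<\delta_{k-1}$. The smallest $\alpha$ for which an SQ algorithm with polynomially many queries guarantees risk at most $(1+\delta)R^*+(s^*)^\alpha\,\mathrm{polylog}(nd)/n$ is $\alpha=k$.*

**Remark 1.** For $\delta>\delta_1$, Theorem 1 has the minimax remainder up to a logarithm. Exhaustive search keeps that remainder for every $\delta>0$, so the higher powers are a purely computational cost.

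**Remark 2.** Silent models also explain why convex losses fail to be sharp. In a $1$-silent model, $\mathbb E[Z\mid U,Y]=0$. By Jensen's inequality, deleting the coefficient of $Z$ never increases a convex surrogate risk, such as the hinge risk.

### 3.2 Sharp bounds under the margin condition

The following is the margin condition used in [12].

**Assumption 1.** There is $C\ge1$ such that $D(\beta)\le C\,[R(\beta)-R^*]$ for all $\beta\neq0$.

**Theorem 4.** *Let $k\ge1$ and $C<1/\kappa_k$. Under every distribution in $\mathcal P(s^*,d)$ satisfying Assumption 1, with probability at least $1-\epsilon$,*
$$R(\hat\beta)\le R^*+c\,\frac{(s^*)^k\log(nd/\epsilon)}{n},$$
*where $c$ depends only on $k$ and $C$. The statements of Theorem 1 on running time and on the SQ version remain true.*

**Theorem 5.** *There are constants $\bar C_k$ with $\log\bar C_k=k+O(k^{1/3}\log(2k))$ for which the following holds. Let $k,B\ge1$, $d\ge d_0(k,B)$, $2\le s\le d^{1/3}$ and $n\ge1$. For every SQ algorithm with sample size $n$ and at most $d^B$ queries, there are a distribution in $\mathcal P(s,d)$ satisfying Assumption 1 with $C=\bar C_k$, and an oracle, under which*
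$$R(\hat\eta)\ge R^*+c\min\{1,\ s^{k+1}/n\}$$
*with probability at least $3/4$. Here $c>0$ depends only on $k$ and $B$.*

Combined with Proposition 7 below, these theorems identify the cost of sharpness.

**Corollary 6.** *As $C\to\infty$, a sharp oracle inequality under Assumption 1 is attainable in polynomial time with sparsity exponent $\log C+O((\log C)^{1/3})$. Every SQ algorithm with polynomially many queries needs an exponent of at least $\log C-O((\log C)^{1/3}\log\log C)$.*

**Remark 3.** The Massart condition $|\mathbb E[Y\mid x]|\ge1/C$ implies Assumption 1, and the two are often used interchangeably to obtain fast rates. Computationally they differ. Under the Massart condition, a nearly linear dependence on $s^*$ is efficiently attainable for every $C$ [18].

**Remark 4.** In the distributions of Theorem 5, $R^*\ge1/8$ and the hinge risk of $\beta^*$ is at most $2$. The population version of the hinge assumption of [12] therefore holds with an absolute constant. Neither that assumption nor a restricted eigenvalue condition removes the obstruction.

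### 3.3 The values of the thresholds

**Proposition 7.** *All the $\delta_k$ and $\kappa_k$ are positive. As $k\to\infty$, both $\log(1/\delta_k)$ and $\log(1/\kappa_k)$ lie between $k-O(k^{1/3})$ and $k+O(k^{1/3}\log k)$.*

**Proposition 8.** *For $\delta,t>0$, let $b=b_\delta(t)>0$ solve $\varphi(b)+\varphi((1+2/\delta)b)=2\varphi(t)$. Then*
$$\delta<\delta_1\quad\Longleftrightarrow\quad\delta\int_0^\infty\frac{t^2e^{-t^2/2}}{b_\delta(t)}\,dt<1.$$

A rough numerical evaluation of the integral gives $\delta_1\approx0.3$. This value is not used in the proofs.

## 4 Discussion and Conclusion

For feasible sparse classifiers, the leading constant and the remainder of an oracle inequality trade off against each other, even with independent Gaussian features. In the SQ model we have determined the trade-off for every $\delta>0$ other than the thresholds themselves. The margin constant $C$ multiplies the statistical rate, but it enters the exponent of the computationally attainable rate.

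The lower bounds concern SQ algorithms, and we do not prove hardness for all polynomial-time algorithms. The upper bounds use the Gaussian design. Their multiplicative constants come from a compactness argument, so the estimator is not intended for practical use. Other designs, and very large sparsity levels, remain to be studied.

## A Proofs

### A.1 Proof of the upper bounds

**Lemma 1.** *Fix $k$, and fix either (a) a number $\delta>\delta_k$ or (b) a number $\kappa>\kappa_k$. There is $\gamma\in(0,1)$ with the following property. Suppose that a planar model satisfies $\mathcal E_0\ge\delta R^*$ in case (a), or $\mathcal E_0\ge\kappa\theta/\pi$ in case (b). Then there are $1\le j\le k$ and $|b|\le\gamma^{-1}\sin\theta$ such that*
$$\big|\mathbb E[Y\mathbb 1\{U\in I_b\}H_j(Z)]\big|\ge\gamma\sin\theta.$$

*Proof.* We rescale so that the limit $\theta\to0$ can be taken. Put $g(t,z)=\mathbb E[Y\mid U=t\sin\theta,Z=z]$ and
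$$\sigma_\theta=\mathrm{sign}(t\cos\theta+z),\qquad p_\theta=\varphi(t\sin\theta)\varphi(z),\qquad W_\theta=\{t\sigma_\theta<0\}.$$
Then $g\sigma_\theta\ge0$. After division by $\sin\theta$, the quantities $\mathcal E_0$, $R^*$ and $\theta/\pi$ become
$$\mathsf E=\int_{W_\theta}g\sigma_\theta p_\theta,\qquad \mathsf N=\frac12\int(1-g\sigma_\theta)p_\theta,\qquad \mathsf D=\int_{W_\theta}p_\theta .$$
These expressions also make sense at $\theta=0$.

Call $(\theta,g)$ silent if $\int g(t,z)H_j(z)\varphi(z)dz=0$ for almost every $t$ and all $1\le j\le k$. Every silent pair with $0\le g\sigma_\theta\le1$ satisfies
$$\mathsf E\le\delta_k\mathsf N,\qquad \mathsf E\le\kappa_k\mathsf D.\tag{4}$$
For $\theta>0$ this is Definition 1. For $\theta=0$, apply it to the silent pair $(\theta',g(t\cos\theta',z))$ and let $\theta'\downarrow0$. After a change of variable, the three integrals carry the weight $\varphi(t\tan\theta')$, so monotone convergence gives (4). Also $\mathsf N>0$ for a silent pair, because $\int\sigma_\theta z\varphi(z)dz=2\varphi(t\cos\theta)\ne0$.

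Suppose that the lemma fails for each $\gamma=1/i$, with counterexamples $(\theta_i,g_i)$. Then
$$\Big|\int_{I_b\times\mathbb R}g_iH_j(z)\,p_{\theta_i}\Big|<1/i\qquad\text{for }|b|\le i,\ 1\le j\le k.$$
Along a subsequence, $\theta_i\to\theta\in[0,\pi/2]$ and $g_i\to g$ weak-$*$ in $L^\infty(\mathbb R^2)$. Since $\sigma_{\theta_i}\to\sigma_\theta$ almost everywhere, $0\le g\sigma_\theta\le1$. Passing to the limit in the display, for every $b$, shows that $(\theta,g)$ is silent.

On $W_\theta$ we have $|z|\ge|t|\cos\theta$, and hence $p_\theta\le e^{-(t^2+z^2)/4}$. This domination is uniform in $\theta$, so $\mathsf E_i\to\mathsf E<\infty$ and $\mathsf D_i\to\mathsf D>0$. Integrating first over bounded sets gives $\mathsf N\le\liminf\mathsf N_i$. Thus $\mathsf E\ge\delta\mathsf N$ in case (a), and $\mathsf E\ge\kappa\mathsf D$ in case (b). Either contradicts (4). ∎

**Lemma 2.** *Let $M$ be a tensor of order $j$ with $\|M\|_F\le1$. Let $v$ be an $m$-sparse unit vector with $|\langle M,v^{\otimes j}\rangle|\ge4a$. If every entry of $M$ is estimated within $am^{-j/2}$, then some vector $\xi$ of step 3 satisfies $|\xi^\top v|\ge a/2$.*

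*Proof.* Let $A$ be the soft-thresholded estimate. Entrywise, $|A|\le|M|$ and $|A-M|\le2am^{-j/2}$. Since $\|v\|_1\le\sqrt m$, we get $\|A\|_F\le1$ and $|\langle A,v^{\otimes j}\rangle|\ge2a$.

Let $\lambda_i$ and $u_i$ be the singular values and left singular vectors of the unfolding. Then
$$\sum_i\lambda_i^2(u_i^\top v)^2\ge4a^2,\qquad\sum_i\lambda_i^2\le1.$$
The terms with $\lambda_i<a$ contribute at most $a^2$ to the first sum. Hence some $i$ has both $\lambda_i\ge a$ and $|u_i^\top v|\ge a$. There are at most $a^{-2}$ indices with $\lambda_i\ge a$, so step 3 uses this $u_i$. Deleting its small entries changes $u_i^\top v$ by at most $a/2$. ∎

**Proof of Theorems 1 and 4.**

*Step 1: constants.* For Theorem 1, choose $\delta'\in(\delta_k,\delta)$. Put $\Delta=\delta'R^*$ and $K=\max(1,2/\delta')$, and take $\gamma$ from Lemma 1(a) for $\delta'$. For Theorem 4, put $\Delta=0$ and $K=C$, and take $\gamma$ from Lemma 1(b) for $\kappa=1/C$. In both cases, by (1) or Assumption 1,
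$$D(\beta)\le KF(\beta),\qquad\text{where }F(\beta)=\mathcal E(\beta)+\Delta.\tag{5}$$
Set
$$\zeta=\frac1{8\pi K},\quad \mu=\frac{\gamma\zeta}{4\sqrt{k!}},\quad a=\frac{\gamma^2\zeta}{16\sqrt{k!}},\quad h=\frac{a\zeta}4,\quad G=\lceil2/h^2\rceil.$$
Below, $c$ denotes constants that depend only on the parameters of the theorem.

Every $\xi$ has norm at most one and at most $4m/a^2$ nonzero entries. So each stage has at most $c$ candidates, all of them $cs$-sparse. By (2) and the independence of $\mathbf H_j^w(x)$ and $w^\top x$, the tensor (3) satisfies $\|M\|_F\le1$.

*Step 2: estimation.* Say that the estimates have *precision $N$* if

- each entry of (3) has error at most $c/\sqrt{Nr}$, and
- each difference $R(w)-R(w')$ has error at most $c\sqrt{(D(w)+D(w'))/N}+c/N$.

Stage $l$ uses precision $N_l=c_0s^k2^l$, with $c_0$ a large constant. Note that $N_lr_l=2c_0s^k$.

With data, put $\Lambda=\log(nd/\epsilon)$. On a batch of $\lceil c_1N\Lambda\rceil$ observations, the median-of-means estimator of $\mathbb Ef$ has error at most $\sqrt{\mathbb Ef^2/N}$ with probability at least $1-e^{-c_2\Lambda}$. Here $c_2$ is as large as we wish if $c_1$ is large enough [11]. The relevant second moments are at most $1/r$ and $D(w)+D(w')$, so this gives precision $N$.

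For each guess $s$, every generation and every selection uses a fresh batch from the first half of the sample. We run as many stages as fit. The final selection uses the second half, at a precision of order $n/\Lambda$. (If $n/\Lambda$ is below a constant, the theorems are trivial.) There are polynomially many estimates, so all are accurate with probability at least $1-\epsilon$, and the running time is polynomial. If $L$ stages are completed, then
$$r_L\le c\,s^k\Lambda/n.\tag{6}$$

An SQ oracle gives precision $N$ whenever $N\le n$ and $Nr\ge1$. A risk difference is the difference of two probabilities, each at most $D(w)+D(w')$, so two queries suffice. An entry $f$ of $Y\mathbb 1\{w^\top x\in I_b\}\mathbf H_j^w(x)$ satisfies $\mathbb P(f\neq0)+\mathbb Ef^4\le cr$. Split its positive and negative parts into the layers $|f|\le1$ and $2^{i-1}<|f|\le2^i$, and query each layer divided by $2^i$. The query has mean at most $cr16^{-i}$. The error on layer $i$ is therefore at most $2^i/N+c2^{-i}\sqrt{r/N}$. Keeping the layers with $2^i\le\sqrt{Nr}$, the total error and the omitted mean are both at most $c\sqrt{r/N}$, as required. We run all stages with $N_l\le n$ and make the final selection at precision $n$. Then (6) holds with $\Lambda=1$.

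*Step 3: selection.* We claim that, for every $\eta\in(0,1]$, selection at precision $N$ from a list $\mathcal L$ returns $\hat w$ with
$$F(\hat w)\le(1+\eta)\min_{\mathcal L}F+c_\eta/N.\tag{7}$$
By (5), for any $\varepsilon\in(0,1)$ the error on $F(w)-F(w')$ is at most $\varepsilon(F(w)+F(w'))+c_\varepsilon/N$. Let $w^\circ$ minimize $F$ on $\mathcal L$. Its largest estimated difference is at most $2\varepsilon F(w^\circ)+c_\varepsilon/N$. The same bound then holds for $\hat w$. Comparing $\hat w$ with $w^\circ$ gives
$$(1-\varepsilon)F(\hat w)\le(1+3\varepsilon)F(w^\circ)+2c_\varepsilon/N.$$
A small $\varepsilon$ yields (7).

*Step 4: progress within a stage.* From now on consider the run with $s=s^*$. Let $w$ be a candidate at radius $r$ such that
$$w^\top\beta^*\ge0,\qquad \zeta r<\|w-\beta^*\|_2\le r,\qquad \mathcal E(w)>\Delta.$$
Write $\beta^*=w\cos\theta+v\sin\theta$, with $v\perp w$ a unit vector. Then $v$ is $m$-sparse and $\zeta r/2\le\sin\theta\le r$.

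The triple $(w^\top x,v^\top x,Y)$ is a planar model with Bayes risk $R^*$ and $\mathcal E_0=\mathcal E(w)$. Lemma 1 gives $j$ and $|b|\le r/\gamma$ for which the expectation in that lemma is at least $\gamma\zeta r/2$ in absolute value. Rounding $b$ towards zero to a multiple of $\mu r$ changes it by at most $\mu r\sqrt{k!}=\gamma\zeta r/4$. Hence one of the tensors (3) satisfies $|\langle M,v^{\otimes j}\rangle|\ge4a$.

Since $m\le cs$, the entries are estimated within $am^{-j/2}$ once $c_0$ is large. By Lemma 2, with the right choice of sign,
$$(w\pm hrP_w\xi)^\top\beta^*\ge\cos\theta+hr\cdot\frac a2\cdot\frac{\zeta r}2=\cos\theta+h^2r^2.$$
This vector has norm at most $1+h^2r^2/2$. The corresponding child $w'$ therefore has $w'^\top\beta^*\ge\cos\theta+h^2r^2/4$, that is,
$$\|w'-\beta^*\|_2^2\le\|w-\beta^*\|_2^2-h^2r^2/2.\tag{8}$$

*Step 5: conclusion.* Suppose first that no candidate of this run has $\mathcal E\le\Delta$. We show by induction that $\|w_l-\beta^*\|_2\le r_l$. This is clear for $l=0$.

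Assume it for $l$, and write $r=r_l$. One of $\pm w_l$ is within $r$ of $\beta^*$ and has nonnegative inner product with it. By (8) and the choice of $G$, some candidate $w$ of the stage satisfies $\|w-\beta^*\|_2\le\zeta r$. By (1), $\Delta<\mathcal E(w)\le\zeta r/2$. The nearest $s$-sparse unit vector to $w$ is within $2\zeta r$ of $\beta^*$, so it has $F\le3\zeta r/2$. For large $c_0$, inequality (7) with $\eta=1$ gives $F(w_{l+1})\le4\zeta r$. By (1) and (5),
$$\|w_{l+1}-\beta^*\|_2\le4\pi K\zeta r=r_{l+1}.$$

In every case, then, the final list contains a vector with $F\le2\Delta+r_L$. By (6) and (7),
$$\mathcal E(\hat\beta)\le(1+2\eta)\Delta+c_\eta(s^*)^k\Lambda/n.$$
For Theorem 1, choose $\eta$ with $(1+2\eta)\delta'\le\delta$. For Theorem 4, $\Delta=0$. ∎

### A.2 Proof of the lower bounds

For a $k$-silent planar model, write $g(u,z)=\mathbb E[Y\mid U=u,Z=z]$. Let $\bar g(u)$ and $V(u)$ be the mean and variance of $g(u,Z)$. The sign condition gives $|\bar g|<1$, and $|g|\le 1$ gives $V\le1-\bar g^2$. Put
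$$\chi=\mathbb E\sqrt{V(U)/(1-\bar g(U)^2)}\in[0,1].$$
For a unit vector $v\perp e_1$, let $P_v$ be the distribution with $x\sim\mathcal N(0,I_d)$ and $\mathbb E[Y\mid x]=g(x_1,v^\top x)$. Here $x_1$ is the first coordinate of $x$. If $v$ is $(s-1)$-sparse, then $P_v\in\mathcal P(s,d)$, with the same Bayes risk as the planar model.

**Lemma 3.** *For $k,B\ge1$ there is $c>0$ with the following property. Consider a $k$-silent planar model, and let $d\ge10$, $2\le s\le d^{1/3}$ and $n\chi\le cs^{k+1}$. For every SQ algorithm with sample size $n$ and at most $d^B$ queries, there are an $(s-1)$-sparse $v$ and an oracle for $P_v$ such that, with probability at least $3/4$,*
$$R(\hat\eta)\ge R^*+\mathcal E_0-10\chi/\sqrt d.$$

*Proof. Step 1: correlations.* Let $P_0$ have Gaussian features and $\mathbb E[Y\mid x]=\bar g(x_1)$. Put
$$q_v=\frac{dP_v}{dP_0}-1=\frac{Y\,[g(x_1,v^\top x)-\bar g(x_1)]}{1+Y\bar g(x_1)}.$$
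The Hermite expansion of $g(u,\cdot)-\bar g(u)$ starts at degree $k+1$. Given $x_1=u$, the covariance of $g(u,v^\top x)$ and $g(u,v'^\top x)$ is thus at most $V(u)|v^\top v'|^{k+1}$ in absolute value. Summing over $Y$ gives
$$|\mathbb E_0[q_vq_{v'}]|\le|v^\top v'|^{k+1}\,\mathbb E\frac{V(U)}{1-\bar g(U)^2}\le\chi\,|v^\top v'|^{k+1}.\tag{9}$$

Draw $v,v'$ independently and uniformly among the vectors orthogonal to $e_1$ that have exactly $s-1$ nonzero entries, each equal to $\pm(s-1)^{-1/2}$. Then $\mathbb E(v^\top v')^2=1/(d-1)$. Put $\ell=k+1+6\lceil B+1\rceil$ and $\rho=\ell/(s-1)$. The two supports share at least $\ell$ elements with probability at most $(s^2/d)^\ell$. Hence $\mathbb P(|v^\top v'|>\rho)\le d^{-\ell/3}$.

*Step 2: one query.* Fix a query $f$, and put $p_v=\mathbb E_vf$, $p_0=\mathbb E_0f$ and $\tau^2=2\chi\rho^{k+1}$. Call $v$ *exposed* if $|p_v-p_0|>\tau\sqrt{\mathrm{Var}_0f}$. Let $\omega$ be the fraction of exposed $v$. If $\chi=0$ or $\mathrm{Var}_0f=0$, then $\omega=0$.

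Otherwise, integrate the identity $p_v-p_0=\mathbb E_0[q_v(f-p_0)]$, multiplied by its sign, over the exposed $v$. The Cauchy–Schwarz inequality and (9) give
$$\omega^2\tau^2\le\chi\,(\omega^2\rho^{k+1}+d^{-\ell/3}).$$
So $\omega^2\le s^{k+1}d^{-\ell/3}$, which implies $\omega\le d^{-B-1}$.

With $c=(2\ell)^{-k-1}/4$ we have $\tau^2\le1/(2n)$. If $v$ is not exposed, then
$$|p_v-p_0|^2\le\frac{p_0(1-p_0)}{2n}\le\frac{p_v(1-p_v)+|p_v-p_0|}{2n}.$$
Thus $p_0$ is a valid answer under $P_v$.

*Step 3: the output.* Let the oracle answer $p_0$ whenever this is valid, and $p_v$ otherwise. Fix the internal randomness of the algorithm, and let $\eta$ be its output when all answers are computed under $P_0$. By Step 2, it also outputs $\eta$ under $P_v$, except for a fraction $1/d$ of the $v$.

Silence gives $0\le\mathbb E[g(u,Z)(u\cos\theta+Z\sin\theta)]=u\bar g(u)\cos\theta$. If $\theta=\pi/2$, this forces $g=0$. In all cases $\mathrm{sign}(x_1)$ is a Bayes classifier for $P_0$. Therefore $R_0(\eta)\ge R^*+\mathcal E_0$. Moreover,
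$$R_v(\eta)-R_0(\eta)=-\tfrac12\,\mathbb E\big[\eta(x)\,(g(x_1,v^\top x)-\bar g(x_1))\big].$$
Multiply by the sign, average over $v$, and apply Cauchy–Schwarz conditionally on $x_1$. By the covariance bound of Step 1, the average of $|R_v(\eta)-R_0(\eta)|$ is at most
$$\tfrac12\,\mathbb E\sqrt{V(U)}\,\sqrt{\mathbb E(v^\top v')^2}\le\chi/\sqrt d.$$
By Markov's inequality, the claimed bound holds for a fraction at least $0.9-1/d\ge3/4$ of the $v$. Averaging over the internal randomness yields a single $v$ with the stated property. ∎

**Proof of Theorem 2.** Since $\delta<\delta_k$, some $k$-silent planar model has $\mathcal E_0>\delta R^*$. Apply Lemma 3 to it, using $\chi\le1$. Choose $d_0\ge10$ so that $10/\sqrt{d_0}\le(\mathcal E_0-\delta R^*)/2$. ∎

For Theorem 5 we need silent models at all small angles, with a controlled margin constant. The next lemma is a restricted range inequality of Mhaskar–Saff type [15].

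**Lemma 4.** *There is $T=T_k\ge2$, with $T^2=2k+O(k^{1/3}\log(2k))$, such that for all $t\ge T$ and all polynomials $p$ of degree at most $k$,*
$$\int_{z<-t}|p|\varphi\le\frac14\Big(\frac Tt\Big)^2\int_{z\ge-t}|p|\varphi.$$

*Proof.* The function $f=p\varphi$ lies in the span of the orthonormal Hermite functions $\psi_0,\dots,\psi_k$ of $L^2(\mathbb R)$. Hence $f^2\le\mathcal K\|f\|_2^2$, where $\mathcal K=\sum_{j\le k}\psi_j^2$. Mehler's formula states that
$$\sum_{j\ge0}e^{-2\alpha j}\psi_j(z)^2=\big(\pi(1-e^{-4\alpha})\big)^{-1/2}e^{-z^2\tanh\alpha}.$$
For $0<\alpha\le1$ it gives $\mathcal K(z)\le\alpha^{-1/2}\exp(2\alpha k-z^2\tanh\alpha)$.

With $\alpha=1/k$ we get $\mathcal K\le e^2\sqrt k$. Since $\|f\|_2^2\le\|f\|_1\|f\|_\infty$, it follows that $\|f\|_2\le ek^{1/4}\|f\|_1$. Now take $\alpha=k^{-1/3}$ and $\lambda=\tanh\alpha\in[\alpha-\alpha^3/3,\alpha]$. Then
$$|f(z)|\le ek^{1/3}\,e^{\alpha k-\lambda z^2/2}\,\|f\|_1.$$

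Define $T^2=2(\alpha k+\log(30k))/\lambda$, which has the stated order and exceeds $4$. We use
$$\int_t^\infty e^{-\lambda z^2/2}dz\le \frac{e^{-\lambda t^2/2}}{\lambda t},\qquad \frac1{\lambda T}\le k^{1/3},\qquad \lambda T^2\ge2.$$
For $t\ge T$ these give
$$\int_{z<-t}|f|\le\tfrac15e^{-\lambda(t^2-T^2)/2}\|f\|_1\le\tfrac15(T/t)^2\|f\|_1.$$
In particular $\|f\|_1\le\frac54\int_{z\ge-t}|f|$, and the lemma follows. ∎

**Lemma 5.** *Let $\bar C_k=2(1+2T^2)/\bar\Phi(T+4/T)$. For each $0<\theta\le1/T$, there is a $k$-silent planar model with angle $\theta$, $R^*\ge1/8$ and $\chi\le c_k\theta$, for which every $P_v$ satisfies Assumption 1 with $C=\bar C_k$.*

*Proof. Step 1: construction.* On $\Omega=\{t\ge T,\ z\ge-t\}$, take the measure $\frac14(T/t)^2\varphi(z)\,dt\,dz$. Consider the functions $Q(t,z)=\sum_{j\le k}a_j(t)z^j$, with $a_j$ bounded, measurable and compactly supported. By Lemma 4, the linear functional
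$$Q\mapsto\int_T^\infty\!\!\int_{z<-t}Q\,\varphi(z)\,dz\,dt$$
has norm at most one on this subspace of $L^1(\Omega)$. The Hahn–Banach theorem provides a measurable $\psi$ on $\Omega$ with $|\psi|\le\frac14(T/t)^2$ such that, for almost every $t\ge T$,
$$\int_{z\ge-t}\psi(t,z)p(z)\varphi(z)dz=\int_{z<-t}p\varphi\qquad\text{whenever }\deg p\le k.$$

For $t\ge T$, set $g_0(t,z)=\frac12+\psi(t,z)$ if $z\ge-t$, and $g_0(t,z)=-\frac12$ otherwise. Then $g_0(t,\cdot)-\frac12$ is orthogonal to all polynomials of degree at most $k$. Set $g_0(t,z)=-g_0(-t,-z)$ for $t\le-T$, and $g_0=0$ for $|t|<T$.

The function $g(u,z)=g_0(u\cot\theta,z)$ defines a $k$-silent planar model. It has $|g|\le3/4$, so $R^*\ge1/8$. For $|t|\ge T$, the mean of $g_0(t,Z)$ is $\pm\frac12$ and its standard deviation is at most $\frac14(T/t)^2+e^{-t^2/4}$. This bound is integrable in $t$, and $U\cot\theta$ has density at most $\tan\theta\le2\theta$. Hence $\chi\le c_k\theta$.

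*Step 2: the margin condition.* Under $P_v$, we have $|\mathbb E[Y\mid x]|\ge1/4$ whenever $|x_1|\ge T\tan\theta$. Let $\beta$ be a unit vector at angle $\alpha\in(0,\pi]$ from $\beta^*$. Choose a unit $\xi\perp\beta^*$ such that $\beta=\beta_\alpha$, where
$$\beta_\omega=\beta^*\cos\omega+\xi\sin\omega,\qquad \beta_\omega^\perp=-\beta^*\sin\omega+\xi\cos\omega.$$
Write the projection of $x$ on this plane as $\varrho\beta^\perp_\omega$. Here $\omega$ is uniform on $[0,\pi)$, and $\varrho$ is symmetric and independent of $\omega$, with $\varrho^2$ chi-squared on two degrees of freedom. The two classifiers disagree exactly when $\omega<\alpha$.

Given $\omega$, the coordinate $x_1$ is a multiple of $\varrho$ plus an independent centered Gaussian variable. The probability that $|x_1|$ exceeds a given level is nondecreasing in $|\varrho|$. Also $|\varrho|$ stochastically dominates the modulus of a standard Gaussian variable. Replacing $\varrho$ by such a variable gives
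$$\mathbb P(|x_1|\ge T\tan\theta\mid\omega)\ge2\bar\Phi\Big(T\tan\theta\Big/\sqrt{1-(e_1^\top\beta_\omega)^2}\Big).$$

Put $\theta'=\theta(1-T^{-2})$, and call $\omega$ good if $|e_1^\top\beta_\omega|\le\cos\theta'$. By concavity of the sine, for good $\omega$ the argument of $\bar\Phi$ is at most
$$\frac{T}{(1-T^{-2})\cos\theta}\le\frac{T}{(1-T^{-2})^2}\le T+\frac4T.$$
The function $\omega\mapsto e_1^\top\beta_\omega$ is a sinusoid of amplitude at most one. So the bad $\omega$ in $[0,\pi)$ have measure at most $2\theta$. Since $\beta^*$ is at angle $\theta$ from $e_1$, every $\omega\le\theta/T^2$ is good. Good angles thus fill a fraction at least $1/(1+2T^2)$ of $[0,\alpha]$. We conclude that
$$\mathcal E(\beta)\ge\frac14\cdot\frac{2\bar\Phi(T+4/T)}{1+2T^2}\,D(\beta)=\frac{D(\beta)}{\bar C_k}.\qquad∎$$

**Proof of Theorem 5.** We have $\log\bar C_k=T^2/2+O(\log T)$, which has the stated form. Use the model of Lemma 5 with $\theta=\min\{1/T,\ c's^{k+1}/n\}$, where $c'$ is small enough for Lemma 3 to apply. Assumption 1 at $\beta=e_1$ gives $\mathcal E_0\ge\theta/(\pi\bar C_k)$. Since $\chi\le c_k\theta$, we have $10\chi/\sqrt d\le\mathcal E_0/2$ for $d\ge d_0$, whatever the value of $\theta$. Lemma 3 completes the proof. ∎

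### A.3 Proofs for Section 3.3

**Proof of Proposition 7.** Lemma 5 with $\theta=1/T$, together with $R^*\le1/2$, gives $\kappa_k\ge1/\bar C_k$ and $\delta_k\ge2/(\pi T\bar C_k)$.

For the reverse bounds, let $m=\lceil k/2\rceil$. Consider the quadratic form $q\mapsto\mathbb E[Zq(Z)^2]$ on polynomials of degree less than $m$. In the orthonormal Hermite basis, its matrix is tridiagonal, with zero diagonal and off-diagonal entries $\sqrt1,\dots,\sqrt{m-1}$. Its values on unit vectors fill a symmetric interval $[-t_k,t_k]$. The last $\ell\times\ell$ block shows that
$$t_k\ge2\sqrt{m-\ell}\,\cos\frac{\pi}{\ell+1}.$$
Taking $\ell=\lceil m^{1/3}\rceil$ gives $t_k^2/2\ge k-O(k^{1/3})$.

Take a $k$-silent planar model and a value $u$ for which $t=u\cot\theta$ lies in $[-t_k,t_k]$. Choose $q\ne0$ with $\mathbb E[(Z+t)q(Z)^2]=0$. The polynomial $(z+t)q(z)^2$ has mean zero and degree at most $k$. For almost every such $u$, silence therefore gives
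$$\mathbb E[g(u,Z)(Z+t)q(Z)^2]=0.$$
The integrand is nonnegative, so $g(u,\cdot)=0$ almost everywhere.

Only the part of the disagreement region where $|U\cot\theta|>t_k$ can then contribute to $\mathcal E_0$. On that part $|Z|>t_k$, so $U^2+Z^2>t_k^2$. The radius of $(U,Z)$ is independent of its angle, whence $\mathcal E_0\le e^{-t_k^2/2}\,\theta/\pi$. Thus $\kappa_k\le e^{-t_k^2/2}$. Finally, $\theta/\pi\le\mathcal E_0+2R^*$ gives $\delta_k\le2\kappa_k/(1-\kappa_k)$ whenever $\kappa_k<1$. ∎

**Proof of Proposition 8.** We have $\delta<\delta_1$ exactly when some $1$-silent model has $\mathcal E_0-\delta R^*>0$. The angle $\pi/2$ forces $g=0$, so assume $\theta<\pi/2$. We maximize separately on each slice $t=u\cot\theta$. By symmetry, take $t>0$.

With $q(z)=1-|g(u,z)|\in[0,1]$, the slice contributes
$$\bar\Phi(t)-\mathbb E\big[q(Z)(\mathbb 1\{Z<-t\}+\delta/2)\big].$$
Silence is the constraint $\mathbb E[q(Z)Z\,\mathrm{sign}(Z+t)]=2\varphi(t)$.

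Put $A=1+2/\delta$ and $b=b_\delta(t)$, so that $b<t<Ab$. The indicator of $\{z>b\}\cup\{z<-Ab\}$ satisfies the constraint. It also optimizes pointwise the Lagrangian with multiplier $\delta/(2b)$. The optimal contribution is therefore
$$J(t)=\bar\Phi(t)-\frac\delta2\big[\bar\Phi(b)+A\bar\Phi(Ab)\big].$$
The largest value of $\mathcal E_0-\delta R^*$ at angle $\theta$ is $2\tan\theta\int_0^\infty J(t)\varphi(t\tan\theta)\,dt$.

Differentiating the equation for $b$ gives $J'(t)=\varphi(t)(\delta t/b-1)$. Moreover,
$$t^2=-2\log\frac{e^{-b^2/2}+e^{-A^2b^2/2}}2$$
is an increasing concave function of $b^2$ that vanishes at zero. Hence $t/b$ is nonincreasing, and $J'$ changes sign at most once, from positive to negative. Since $J(0+)=-\delta/2$ and $J(\infty)=0$, the function $J$ changes sign at most once, from negative to positive.

The weight $\varphi(t\tan\theta)$ decreases in $t$ and tends to a constant as $\theta\to0$. So the weighted integral is positive for some $\theta$ if and only if $\int_0^\infty J>0$. Because $J$ has Gaussian decay, integration by parts gives
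$$\int_0^\infty J=\int_0^\infty t\varphi(t)\Big(1-\frac{\delta t}{b_\delta(t)}\Big)dt.$$
This is positive exactly under the stated condition. ∎
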